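# *Detecting a Vanishing Fraction of Correlated Anomalies from an Optimal Sample*

Claude

*Autonomous unpublished manuscript*

*ABSTRACT* — Correlated anomaly detection (CAD) looks for $k$ strongly correlated entries among the $n$ entries of a stream window. Chen et al. showed that the principal score degenerates when the fraction $\varphi=k/n$ vanishes, and proposed a sampler that relies on anomalies having large norms. We determine how many entries must be sampled when nothing is assumed about norms or about the background. Let $L=\log(e/\varphi)$. To estimate the largest mean correlation of a $k$-set within $\epsilon$, $\Theta(L/(\varphi\epsilon^2))$ entries are necessary and sufficient. Taking absolute correlations costs at most a further factor $O(\log^2(eL))$. For an arbitrary weighted network the answer is $\Theta(L^2/(\varphi\epsilon^2))$. The same bounds hold for a local principal score at any fixed alert threshold. The network bound determines, up to a constant factor, the sample complexity of the clique testing problem of Goldreich, Goldwasser and Ron, and shows that fully tolerant testing costs no more.

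## I. INTRODUCTION

Some anomalies are visible only as a group. In *correlated anomaly detection* (CAD), as studied by Chen et al. [1], an *anomaly set* is a group of data entries with unusually strong mutual correlation. Their two applications show why the group is usually small.

- *Server logs.* The bots of one network request similar pages, but they are few compared with ordinary visitors, and each can keep an ordinary request rate.
- *Stock prices.* An event may move one sector in step while thousands of other stocks are unaffected.

The standard detector thresholds the *principal score* (PS), the top eigenvalue of the correlation matrix divided by $n$. Against a random background, it degenerates when the number of anomalies is $k=O(n^m)$ with $m<1$ [1]. Two remedies are offered in [1]. The algorithm rPS samples entries by norm, and needs the anomalies to carry a large share of the total norm. The algorithm gPS fits a generative model to the whole matrix, takes quadratic time, and has no correctness guarantee. Detection on general dense weighted networks is left as future work.

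We ask the question behind both remedies: *how small a sample reveals the most correlated $k$-set of an arbitrary window?* There are two obstacles.

- *First challenge*, a sample can create false anomalies. The detector maximizes over exponentially many subsets of the sample, and their correlations may depend on each other in any way.
- *Second challenge*, general sampling theorems measure error against $n^2$, whereas the anomaly set has total weight only $k^2$. They lose powers of $\varphi=k/n$, and become vacuous when $k$ is a small power of $n$.

Our *main contribution* is Theorem 1. It shows that a uniform sample, scored locally, is optimal up to a constant factor for signed correlations and for networks, and nearly optimal for absolute correlations. At fixed accuracy the sample has size $o(n)$ as soon as $k\gg\log^2 n$. Section III proves the upper bound and gives algorithms for raising an alert and listing the anomalies. Section IV proves the lower bounds and applies the theorem to clique testing.

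## II. RELATED WORKS

Small correlated groups have been studied under Gaussian models by Arias-Castro, Bubeck and Lugosi [2] and by Berthet and Rigollet [3]. The scores defined below are normalized versions of their scan statistics. Sketches recover large correlations when the other correlations are small [4]. Random principal submatrices approximate eigenvalues within $\epsilon n$ [5], which is too coarse for a group of size $o(n)$.

The closest worst-case results concern clique testing, introduced in [6]. One must distinguish a graph with a $k$-clique from a graph whose $k$-sets all have density at most $1-\epsilon$. Feige, Langberg and Schechtman [7] proved a lower bound of $\tilde\Omega(\varphi^{-1}\epsilon^{-2})$ vertices. Blais and Seth [8] used graph containers to prove the upper bound $O(\varphi^{-1}\epsilon^{-2}\log^3(1/(\varphi\epsilon)))$. Their test needs a perfect clique, which corresponds to correlation exactly 1. Seth [9] allowed a near-clique whose distance is smaller than the rejection distance by a polylogarithmic factor, and asked for an efficient fully tolerant tester. Neither result separates density $0.7$ from density $0.6$. General tolerant testers [10] do, with a large polynomial sample.

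Recently, $O(\epsilon^{-2})$ vertices were shown to estimate Max-Cut within $\epsilon n^2$ [11], [12], [13]. At accuracy $\epsilon k^2$, a bound of this form asks for $\varphi^{-4}\epsilon^{-2}$ vertices. We follow the plan of Bender and Krauthgamer [11], which combines a minimax argument with a ghost sample. Their final step is the contraction principle [14]. That step ignores the fact that only a $\varphi$ fraction of the sample matters, and replacing it is our main technical task.

Sparsely active rectified units have been bounded nearly tightly by covering arguments [15]. We need a bound with no logarithm of the sample size. Its proof borrows chaining by mutual information [16], conditioning against an entropy budget [17], the spectral treatment of ellipsoids [18], and the information-ratio argument [19]. Our network lower bound combines the size perturbation of [7] with an orthogonality graph of the kind used in Ramsey theory [20].

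## III. MODEL AND INFERENCE

### A. Problem Statement

A window contains $n$ nonconstant data vectors of arbitrary common length. Centering and normalizing entry $x$ gives a unit vector $\mathbf u_x$. Fix $k$, and put $\varphi=k/n$ and $L=\log(e/\varphi)$. Logarithms are natural, $t_+=\max\{t,0\}$, and $c,C$ are positive absolute constants that may change between occurrences.

We consider three classes of matrices $P$, each with a parameter $R$.

- *Signed correlations*: $P(x,y)=\langle \mathbf u_x,\mathbf u_y\rangle$. Here $R=1$.
- *Rectified correlations*, as in [1]: $P(x,y)=\psi(\langle \mathbf u_x,\mathbf u_y\rangle)$, where $\psi(t)=|t|$ or $t_+$. These matrices need not be positive semidefinite. Here $R=\log^2(eL)$.
- *Networks*: $P$ is symmetric, with entries in $[-1,1]$ and nonnegative diagonal. Here $R=L$. A graph is represented by its adjacency matrix with unit diagonal.

**Definition 1.** The *local mean correlation* and the *local principal score* are

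$$\delta_k(P)=\frac1{k^2}\max_{|S|=k}\sum_{x,y\in S}P(x,y),\qquad \rho_k(P)=\frac1k\max_{|S|=k}\lambda_{\max}(P_S),$$

where $P_S$ is the principal submatrix on $S$.

We have $\delta_k\le\rho_k\le1$, and $\rho_n$ is the usual principal score. For fixed $k$, adding normal entries cannot lower either score.

The *Sampled PS* algorithm chooses an integer $s$ and draws $q=\lceil s/\varphi\rceil$ independent uniform entries $x_1,\dots,x_q$. It forms $\hat P(i,j)=P(x_i,x_j)$ and returns $\hat\delta=\delta_s(\hat P)$ and $\hat\rho=\rho_s(\hat P)$. Note that $1\le q/s\le2/\varphi$.

**Theorem 1.** *Sample Complexity of CAD.*

(a) For every $P$ in one of the three classes and every $1\le s\le k\le n$,

$$\mathbb E|\hat\delta-\delta_k(P)|+\mathbb E|\hat\rho^3-\rho_k(P)^3|\le C\sqrt{RL/s}.$$

Thus $O(RL/(\varphi\epsilon^2))$ entries give expected error at most $\epsilon$.

(b) Let $\varphi\le1/4$, $\epsilon\le1/10$ and $k\ge CL^2/\epsilon^2$. Suppose an algorithm distinguishes $\delta_k=\rho_k=1$ from $\rho_k\le1-\epsilon$ with probability $2/3$. It may choose entries adaptively and see their data vectors or, in a graph, all edges among them. Then in the worst case it inspects at least $cL/(\varphi\epsilon^2)$ entries for either correlation class, and at least $cL^2/(\varphi\epsilon^2)$ vertices for graphs.

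When $\rho_k$ or $\hat\rho$ exceeds a fixed alert threshold, such as $0.7$, the cubes in (a) affect only the constant.

### B. Sparse Contraction

We begin with an inequality for random signs. It uses the following measure of how much can be learned about a random vector.

**Definition 2.** The *energy* of a bounded random vector $h$ is

$$\mathcal E(h)=\sup\sum_{t\ge1}\mathbb E\big\|\mathbb E[h\mid\mathcal H_t]-\mathbb E[h\mid\mathcal H_{t-1}]\big\|_\infty^2.$$

The supremum is over all filtrations $(\mathcal H_t)$, which may involve auxiliary randomness. By Minkowski's inequality, $\sqrt{\mathcal E}$ is a seminorm.

**Proposition 1.** *Sparse Contraction.* Let $\xi$ be uniform on $\{-1,1\}^q$ and let $h=h(\xi)\in[-1,1]^q$. Let $1\le U\le q$ and $K,R\ge1$. Suppose that

1. at most $U$ coordinates of $h$ are positive;
2. $\mathcal E(h)\le R$;
3. $h_i=\langle b_i,w(\xi)\rangle$ in a Euclidean space, where the $b_i$ are fixed, $\|b_i\|\le1$ and $\|w\|\le K$.

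Then, with $B=eKq/U$,

$$\mathbb E\sum_i\xi_i(h_i)_+\le C\sqrt{UR\log B}.$$

*Proof.* Put $\gamma_j=2^{-j}$. Steps 1 and 2 construct a filtration $(\mathcal G_j)$ and $\mathcal G_j$-measurable estimates $\hat h_{ij}$ of $h_i$. Let $I_j$ be the mutual information between $\xi$ and $\mathcal G_j$, and let $\eta_{ij}=(|\hat h_{ij}-h_i|/\gamma_j-1)_+$. The construction will satisfy

$$\sum_j\gamma_j^2I_j\le CR\log B,\qquad \sum_{i,j}\mathbb E\eta_{ij}^2\le3U.\tag{1}$$

We take $\mathcal G_0$ trivial and $\hat h_{i0}=0$, so $\eta_{i0}=0$.

*Step 1: median estimates.* Put $\beta_j^2=\gamma_j^2/(10\log B)$. Let $\Pi_0$ be the trivial partition of the cube, and obtain $\Pi_j$ from $\Pi_{j-1}$ as follows. For a current cell $E$ and an index $i$, let $m$ be a median of $h_i$ on $E$. If some $a>0$ satisfies

$$p:=\mathbb P(h_i\ge m+a\mid E)>e^{-a^2/\beta_j^2},$$

split $E$ by this event. Treat lower tails in the same way. Continue until no split is possible, which happens because the cube is finite.

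In such a split, $0<p\le1/2$. The mean of $h_i$ is at least $m+a$ on the event and at most $m+a/2$ on the rest of $E$. Viewing the successive partitions as a filtration, the split contributes at least $\mathbb P(E)p(1-p)a^2/4\ge\mathbb P(E)pa^2/8$ to the sum in Definition 2. It increases the entropy $H$ of the partition by at most

$$\mathbb P(E)\,p\log(e/p)\le3\,\mathbb P(E)\,pa^2/\beta_j^2.$$

Hence $\sum_j\beta_j^2(H(\Pi_j)-H(\Pi_{j-1}))\le24R$. Summing a geometric series gives

$$\sum_j\gamma_j^2H(\Pi_j)\le CR\log B.\tag{2}$$

If $\hat h_{ij}$ is the median of $h_i$ on the cell of $\Pi_j$, then $\mathbb P(\eta_{ij}>z)\le2B^{-10}e^{-20z}$ for $z\ge0$. So this choice has $\mathbb E\eta_{ij}^2\le B^{-10}$.

*Step 2: Gaussian estimates.* The last bound is not summable over $j$, so we use medians at only a few levels for each $i$.

Choose coordinates in which $q^{-1}\sum_ib_ib_i^\top$ is diagonal, with entries $\sigma_l^2$. Then $\sum_l\sigma_l^2\le1$. Discard coordinates with $\sigma_l=0$. With independent standard normals $G_{jl}$, set

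$$Y_{jl}=w_l+K\gamma_j^2\sigma_l^{-1}G_{jl},\qquad \mathcal G_j=\sigma(\Pi_j,Y_1,\dots,Y_j).$$

Let $c_l=\sigma_l(\mathbb Ew_l^2)^{1/2}/K$, so that $\sum_lc_l\le1$ by Cauchy–Schwarz. The capacity bound for a Gaussian channel gives

$$\sum_j\gamma_j^2I(\xi;Y_j)\le\frac12\sum_l\sum_j4^{-j}\log(1+16^jc_l^2)\le C\sum_lc_l\le C.$$

Here we used that $z^{-1}\log(1+z^2)$ has a bounded sum along any geometric progression of ratio 4. The $Y_j$ are independent given $\xi$, so $I_j\le H(\Pi_j)+\sum_{r\le j}I(\xi;Y_r)$. With (2), this proves the first half of (1).

Consider the estimate $\sum_{l:\,B\sigma_l\ge\gamma_j}b_{il}Y_{jl}$. Its error divided by $\gamma_j$ is $N_{ij}-\zeta_{ij}$, where $N_{ij}$ is centered normal with variance $a_{ij}$, and

$$a_{ij}=K^2\sum_{l:\,B\sigma_l\ge\gamma_j}b_{il}^2\frac{\gamma_j^2}{\sigma_l^2},\qquad \zeta_{ij}=\gamma_j^{-1}\sum_{l:\,B\sigma_l<\gamma_j}b_{il}w_l.$$

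Geometric summation over $j$ yields

$$\sum_ja_{ij}\le\tfrac43K^2B^2\le B^4,$$

$$\sum_{i,j}\zeta_{ij}^2=q\sum_j\gamma_j^{-2}\sum_{l:\,B\sigma_l<\gamma_j}\sigma_l^2w_l^2\le\frac{4qK^2}{3B^2}\le\frac U2.$$

When $a_{ij}\le B^{-5}$, let $\hat h_{ij}$ be this Gaussian estimate. Then $\eta_{ij}\le|\zeta_{ij}|+N_{ij}^2/4$, so $\mathbb E\eta_{ij}^2\le2\mathbb E\zeta_{ij}^2+a_{ij}^2$. These pairs contribute at most $U+q/B\le2U$.

Otherwise let $\hat h_{ij}$ be the median. Each $i$ has at most $B^9$ such levels, so these pairs contribute at most $q/B\le U$. This proves (1).

*Step 3: tracking the sign of $h_i$.* Define switching levels by $\tau_{i0}=0$ and

$$\tau_{im}=\inf\{j>\tau_{i,m-1}:(-1)^{m-1}\hat h_{ij}>2^m\gamma_j\}.$$

Let $D_i=\mathbf 1\{h_i>0\}+\sum_j\eta_{ij}^2$, so that $\sum_i\mathbb ED_i\le4U$.

Call switch $m$ *wrong* if $(-1)^{m-1}h_i\le0$. A wrong switch at level $j$ has $\eta_{ij}\ge2^{m-1}$. Of two consecutive switches at least one is wrong, and the first switch is wrong unless $h_i>0$. Therefore $4^m\le16D_i$ whenever switch $m$ occurs, and

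$$\sum_i\mathbb P(\tau_{im}<\infty)\le64\cdot4^{-m}U.\tag{3}$$

Almost surely there are finitely many switches and $\hat h_{ij}\to h_i$. The number of switches is thus odd if $h_i>0$ and even if $h_i<0$. Writing $\chi^m_{ji}=\mathbf 1\{\tau_{im}=j\}$, we obtain

$$(h_i)_+=\sum_{m,j\ge1}(-1)^{m-1}\chi^m_{ji}h_i.\tag{4}$$

At $j=\tau_{im}$ we have $(-1)^{m-1}\hat h_{ij}>0$ and $(-1)^{m-1}\hat h_{i,j-1}\le2^m\gamma_{j-1}$. Hence $|h_i|/\gamma_j\le2(2^m+1+\eta_{i,j-1})+\eta_{ij}$. Squaring and summing over switches gives

$$\sum_{m,j,i}\mathbb E[\chi^m_{ji}h_i^2]/\gamma_j^2\le C\sum_i\mathbb ED_i\le CU.\tag{5}$$

*Step 4: revealing the signs.* Fix $m$ and order the pairs $(j,i)$ lexicographically. Let $\mathcal H^m_{ji}$ be generated by $\mathcal G_j$ and the variables $\chi^m_{j'i'}\xi_{i'}$ with $(j',i')<(j,i)$. This is a filtration. Let $\Delta^m_{ji}$ be the change in the conditional mean of $h_i$ from $\mathcal H^m_{ji}$ to its successor, and let $\bar\xi^m_{ji}=\mathbb E[\xi_i\mid\mathcal H^m_{ji}]$.

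The indicator $\chi^m_{ji}$ is $\mathcal H^m_{ji}$-measurable, and $\chi^m_{ji}\xi_i$ is measurable for the successor. So

$$\mathbb E[\chi^m_{ji}\xi_ih_i]=\mathbb E[\chi^m_{ji}\xi_i\Delta^m_{ji}]+\mathbb E[\chi^m_{ji}\bar\xi^m_{ji}h_i].\tag{6}$$

By Cauchy–Schwarz, (3) and $\mathcal E(h)\le R$, the absolute values of the first terms sum over $(j,i)$ to at most $8\cdot2^{-m}\sqrt{UR}$. This is summable in $m$.

For the second terms, fix $j$. Order the coordinates by decreasing number of switches through level $j$, then by increasing level of the last such switch, then by index. This order is $\mathcal G_j$-measurable. On the event $\tau_{im}=j$, the signs revealed in $\mathcal H^m_{ji}$ are exactly those of the predecessors of $i$.

Condition on $\mathcal G_j$ and apply the chain rule for relative entropy in this order. A sign with mean $b$ has relative entropy at least $b^2/2$ from uniform, and each $i$ switches at most once at level $j$. Hence

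$$\sum_{m,i}\mathbb E\big[\chi^m_{ji}(\bar\xi^m_{ji})^2\big]\le2I_j.$$

By Cauchy–Schwarz, (1) and (5), the second terms of (6) have absolute sum at most

$$\Big(2\sum_j\gamma_j^2I_j\Big)^{1/2}(CU)^{1/2}\le C\sqrt{UR\log B}.$$

Substituting into (4) completes the proof. Exchanging sums and expectations is justified by (3). ∎

The point of Proposition 1 is that the number $q$ of coordinates enters only through $\log(q/U)$.

### C. From the Sample to the Window

In this subsection $P$ is a matrix of one of the three classes, indexed by any finite set $\Omega$. As before, $q=\lceil s/\varphi\rceil$. For a probability vector $\pi_0$ on $\Omega$, put

$$\mathcal F(\pi_0)=\{P\lambda:\ \|\lambda\|_1\le1,\ |\lambda|\le3(q/s)\pi_0\text{ coordinatewise}\}.$$

**Proposition 2.** *Complexity of Correlation Profiles.* Fix $x_1,\dots,x_q\in\Omega$ and $U\ge s$. Then

$$\mathbb E_\xi\max_{f,t}\sum_i\xi_i(f(x_i)-t)_+\le C\sqrt{URL},$$

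where the maximum is over $f\in\mathcal F(\pi_0)$ and $t\in[-1,1]$ such that $f(x_i)>t$ for at most $U$ indices $i$.

*Proof.* We may assume $U\le q$. For each $\xi$ choose a maximizer $(f,t)$ with $f=P\lambda$, and put $h_i=(f(x_i)-t)/2$. On $\Omega\times\{-1,1\}$ define probability vectors

$$\pi(y,\omega)=\tfrac12\pi_0(y),\qquad \nu(y,\omega)=(\omega\lambda(y))_++(1-\|\lambda\|_1)\pi(y,\omega).$$

Then $f(x)=\mathbb E_{(y,\omega)\sim\nu}[\omega P(x,y)]$ and $\nu\le7(q/s)\pi$. In $L^2(\pi)\oplus\mathbb R$ take

$$b_i=2^{-1/2}(\omega P(x_i,y),-1),\qquad w=2^{-1/2}(d\nu/d\pi,t).$$

Condition 3 of Proposition 1 holds with $K^2=4q/s$, so $\log B\le CL$. It remains to show $\mathcal E(h)\le CR$.

*Signed correlations.* We have $f(x_i)=\langle\mathbf u_{x_i},\sum_y\lambda(y)\mathbf u_y\rangle$, and the second vector has norm at most 1. By orthogonality of martingale differences, $(f(x_i))_i$ has energy at most 1. The same argument applies to $(t,\dots,t)$ in all three classes.

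*Networks.* We use the following fact. If $F_i$ are fixed functions bounded by $a$, and a random probability measure $\nu$ satisfies $\mathrm{KL}(\nu\|\pi)\le\ell$ for a fixed $\pi$, then

$$\mathcal E\Big(\big(\textstyle\int F_i\,d\nu\big)_i\Big)\le2a^2\ell.\tag{7}$$

Indeed, for $\nu_r=\mathbb E[\nu\mid\mathcal H_r]$, Pinsker's inequality gives

$$\mathbb E\|\nu_r-\nu_{r-1}\|_1^2\le2\mathbb E\,\mathrm{KL}(\nu_r\|\nu_{r-1})=2\mathbb E\,\mathrm{KL}(\nu_r\|\pi)-2\mathbb E\,\mathrm{KL}(\nu_{r-1}\|\pi).$$

The sum telescopes, and is at most $2\ell$ by convexity. Now take $a=1$ and $\ell=\log(7q/s)\le CL$.

*Rectified correlations.* Extend $\psi$ by constants outside $[-1,1]$. For a standard normal $G$, put $\psi_r(z)=\mathbb E\psi(z+2^{-r}G)$ for $r\ge0$, and put $\psi_{-1}=0$. Then $\psi_r(z)-\psi_{r-1}(z)=\mathbb EF_r(z+2^{-r}G)$, where $F_0=\psi$ and

$$F_r(z)=\psi(z)-\mathbb E\psi(z+\sqrt3\,2^{-r}G)\qquad(r\ge1).$$

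Since $\psi$ is 1-Lipschitz, $|F_r|\le2^{1-r}$. The corresponding part of $f(x)$ is $\mathbb E[\omega F_r(\langle\mathbf u_x,\mathbf u_y+2^{-r}\mathbf G\rangle)]$, with $(y,\omega)\sim\nu$ and $\mathbf G$ a standard normal vector.

By convexity, the law of $(\mathbf u_y+2^{-r}\mathbf G,\omega)$ has relative entropy at most $4^r/2+\log2$ from that of $2^{-r}\mathbf G$ with an independent uniform sign. By (7), each part has energy at most 10.

Take $J=\lceil\log L\rceil$. The remainder $\psi-\psi_J$ is bounded by $2^{-J}$, so its part has energy at most $2\cdot4^{-J}\log(7q/s)\le C$. The triangle inequality gives $\mathcal E(h)\le C(J+2)^2\le CR$. ∎

Now let $x_1,\dots,x_q$ be independent with law $\mu$ on $\Omega$, and let $\hat\mu$ be their empirical law. Put

$$\mathcal F=\{P\lambda:\ \|\lambda\|_1\le1,\ |\lambda|\le(q/s)(\mu+\hat\mu)\}.$$

Let $v\in[-1,1]^q$ have at most $s$ nonzero coordinates. A *model* of $v$ is a function $g(x)=\mathbb E[V\mid X=x]$ arising from a coupling in which $X\sim\mu$ and $V$ is distributed as a uniformly chosen coordinate of $v$. Define vectors on $\Omega$ by

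$$\lambda_v=\frac1s\sum_iv_i\mathbf 1_{\{x_i\}},\qquad \lambda_g=\frac qs\,g\mu.$$

Both $P\lambda_v$ and $P\lambda_g$ belong to $\mathcal F$.

**Proposition 3.** *Every Sampled Group Has a Model.* There is a function $Z\ge0$ of the sample, with $\mathbb EZ\le C\sqrt{RL/s}$, such that every such $v$ has a model $g$ satisfying $\langle\lambda_v-\lambda_g,f\rangle\le Z$ for all $f\in\mathcal F$. In particular,

$$v^\top\hat Pv/s^2=\lambda_v^\top P\lambda_v\le\lambda_g^\top P\lambda_g+2Z.\tag{8}$$

*Proof.* For $0\le a\le s$ define

$$T^a_\mu(f)=-a+\int_{-1}^1\min\{a,\,q\mu(f>\theta)\}\,d\theta.$$

This is $q$ times the integral of $f$ over the mass $a/q$ where $f$ is largest, splitting an atom if necessary. It is concave in $\mu$. Set

$$W=\sup_{f\in\mathcal F,\ 0\le a\le s}\big(T^a_{\hat\mu}(f)-T^a_\mu(f)\big),\qquad Z=2W/s.$$

We first bound $\mathbb EW$. Draw an independent sample $x'_1,\dots,x'_q$ with empirical law $\hat\mu'$, and put $\pi_0=(\mu+\hat\mu+\hat\mu')/3$. We have $\mathcal F\subseteq\mathcal F(\pi_0)$ and, for fixed $f$, $T^a_\mu(f)\ge\mathbb ET^a_{\hat\mu'}(f)$. Hence

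$$\mathbb EW\le\mathbb E\sup_{f\in\mathcal F(\pi_0),\,a\le s}\int_{-1}^1\big(\min\{a,N\}-\min\{a,N'\}\big)\,d\theta,$$

where $N(\theta)=q\hat\mu(f>\theta)$ and $N'(\theta)=q\hat\mu'(f>\theta)$.

The integrand is nonpositive where $N'>a$. Elsewhere it is at most $\min\{s,N-N'\}$. Divide this second region into the interval $J_2$ where $N+N'\le4s$, and the intervals $J_m$, $m\ge3$, where $2^{m-1}s<N+N'\le2^ms$. For $m\ge3$ we have $N-N'\ge2^{m-2}s$ on $J_m$. So on every $J_m$ the integrand is at most $2^{2-m}(N-N')$.

Let $W_m$ be the supremum of

$$\Big|\int_t^1(N-N')\,d\theta\Big|=\Big|\sum_i\big[(f(x_i)-t)_+-(f(x_i')-t)_+\big]\Big|$$

over $f\in\mathcal F(\pi_0)$ and $t\in[-1,1]$ with $N(t)+N'(t)\le2^ms$. By monotonicity and right continuity, both endpoints of a nonempty $J_m$ satisfy this constraint. Thus $\int_{J_m}(N-N')\le2W_m$.

The set of admissible pairs $(f,t)$ is unchanged by swapping $x_i$ with $x'_i$. Random swaps therefore introduce independent signs into the sum. The triangle inequality and Proposition 2 give $\mathbb EW_m\le C\sqrt{2^msRL}$. The absolute value costs only a factor 2, because $t=1$ gives the zero sum. Consequently

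$$\mathbb EW\le\sum_{m\ge2}2^{3-m}\mathbb EW_m\le C\sqrt{sRL}.$$

Now fix $v$ and $f\in\mathcal F$, and let $a_\pm(\theta)=\#\{i:\pm v_i>\theta\}\le s$. Decomposing $v$ into level sets gives

$$\sum_iv_if(x_i)\le\int_0^1\Big(T^{a_+(\theta)}_{\hat\mu}(f)+T^{a_-(\theta)}_{\hat\mu}(-f)\Big)d\theta.$$

Replacing $\hat\mu$ by $\mu$ decreases the right side by at most $2W$. The resulting integral equals $q\mathbb E[Vf(X)]$ for the monotone coupling of $V$ with $f(X)$. Hence $\min_g\langle\lambda_v-\lambda_g,f\rangle\le Z$ for each $f$.

The models and $\mathcal F$ are compact convex sets, and this expression is affine in each argument. The minimax theorem gives one $g$ that works for all $f$. Adding the inequalities for $f=P\lambda_v$ and $f=P\lambda_g$ gives (8). ∎

This answers the first challenge. Whichever group the detector selects from the sample, the window contains a fractional group that is nearly as correlated.

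### D. Sampled PS

*Proof of Theorem 1(a).* Write $\delta=\delta_k(P)$ and $\rho=\rho_k(P)$. If $z\in[-1,1]^n$ has $k'$ nonzero coordinates, then

$$z^\top Pz\le k\rho\|z\|^2+(k'^2-k^2)_+.\tag{9}$$

If moreover $z\in\{0,1\}^n$, then

$$z^\top Pz\le k^2\delta+|k'^2-k^2|.\tag{10}$$

For (9), delete any excess coordinates and use $\rho\ge0$. For (10), delete or add coordinates.

We normalize the top eigenvector $z$ of an optimal block by $\|z\|^2=k\rho^2$. The eigenvalue equation and Cauchy–Schwarz give $\|z\|_\infty\le1$, and $z^\top Pz=k^2\rho^3$. All of these facts also apply to $\hat P$, with $s$ in place of $k$.

*The sample does not overestimate.* Let $\mu$ be uniform and put $k_0=ns/q$, so that $ks/(s+1)\le k_0\le k$. Let $v$ be the indicator attaining $\hat\delta$, or the normalized eigenvector attaining $\hat\rho$. Take its model $g$ from Proposition 3, and note that $\lambda_g=g/k_0$.

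Draw $z_x$ independently from the law of $V$ given $X=x$. The diagonal of $P$ is nonnegative, so (8) gives

$$\mathbb E_z[z^\top Pz]\ge g^\top Pg\ge k_0^2\big(v^\top\hat Pv/s^2-2Z\big).$$

The support size $k'$ is a sum of independent Bernoulli variables. Its mean is at most $k_0$, with equality in the indicator case. Since $s\le k$, the relevant error term in (9) or (10) has expectation $O(k^2/\sqrt s)$. In the eigenvector case, $\mathbb E_z\|z\|^2=k_0\hat\rho^2$. We obtain

$$\hat\delta-\delta\le2Z+\frac C{\sqrt s},\qquad \hat\rho^3-\rho^3\le3\hat\rho^2(\hat\rho-\rho)\le6Z+\frac C{\sqrt s}.\tag{11}$$

*The sample does not underestimate.* Let $z$ be the optimal indicator or normalized eigenvector for $P$, and put $v_i=z_{x_i}$. Since $s\le q\varphi<s+1$,

$$\mathbb E[v^\top\hat Pv]=s^2z^\top Pz/k^2+O(s).$$

The support size of $v$ is binomial with mean at most $q\varphi$, with equality in the indicator case. In the eigenvector case, $\mathbb E\big|\|v\|^2-s\rho^2\big|=O(\sqrt s)$. Applying (10) and (9) to $\hat P$ gives

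$$\mathbb E\hat\delta-\delta\ge-\frac C{\sqrt s},\qquad \mathbb E\hat\rho^3-\rho^3\ge3\rho^2(\mathbb E\hat\rho-\rho)\ge-\frac C{\sqrt s}.$$

Combine these bounds with (11), the bound on $\mathbb EZ$, and the identity $|a|=2a_+-a$. ∎

### E. Put Together

A monitor needs to keep only the $q$ sampled entries of a window. The next proposition bounds the work needed to raise an alert and, with further access to the window, to list the anomalies.

**Proposition 4.** *Alert and Recovery.* Let $s=\lceil CRL/\epsilon^2\rceil\le k$.

(a) For either correlation class, given $\hat P$, one can find in time $q^{O(1/\epsilon^2)}$ an $s$-subset of the sample with expected mean correlation at least $\hat\delta-O(\epsilon)$.

(b) For every class, given an $s$-subset of the sample with mean correlation $\delta'$, one can read $O(L/\epsilon^2)$ rows of $P$ and find a $k$-set with expected mean correlation at least $\mathbb E\delta'-O(\epsilon)$.

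*Proof.* (a) We use sparse enumeration, as in [21]. Let $\lambda^*$ be uniform on an optimal set, and let $\kappa$ be the empirical law of $t=\lceil C/\epsilon^2\rceil$ draws from it. A randomly signed sum of $t$ unit vectors has expected norm at most $\sqrt t$. Symmetrization and ordinary contraction [14] therefore give $\mathbb E\|\hat P(\kappa-\lambda^*)\|_\infty\le\epsilon$.

For each of the at most $q^t$ candidates $\kappa$, use linear programming to seek a probability vector $\lambda\le1/s$ with $\|\hat P(\kappa-\lambda)\|_\infty\le\epsilon$. For some candidate, $\lambda^*$ is feasible. Every solution for that candidate has $\|\hat P(\lambda-\lambda^*)\|_\infty\le2\epsilon$, and hence $\lambda^\top\hat P\lambda\ge\hat\delta-4\epsilon$.

Keep the best solution, include each $i$ independently with probability $s\lambda_i$, and adjust the size to $s$. As in Section III.D, this loses $O(1/\sqrt s)$ in expectation.

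(b) Let $v$ indicate the given subset. Consider the game with payoff $\langle\lambda_v-\lambda',P\lambda\rangle$, minimized over probability vectors $\lambda'\le(q/s)\mu$ and maximized over probability vectors $\lambda\le(q/s)(\mu+\hat\mu)$. By Proposition 3, its value is at most $Z$. The two domains lie within relative entropy $O(L)$ of $\mu$ and $(\mu+\hat\mu)/2$, respectively.

On such domains, entropic stochastic mirror descent with unbiased gradient estimates of sup norm $O(1)$ has expected duality gap $O(\sqrt{L/t})$ after $t$ rounds [22, Section 3]. Three rows of $P$, sampled from $\lambda_v$, $\lambda'$ and $\lambda$, provide the estimates for a round. Take $t=\lceil L/\epsilon^2\rceil$. Testing the output $\lambda'$ against $\lambda=\lambda_v$ and $\lambda=\lambda'$ gives $\mathbb E[\lambda'^\top P\lambda']\ge\mathbb E\delta'-O(\epsilon)$. Round as in Section III.D. ∎

At fixed accuracy, the alert for correlation data thus takes time polynomial in $1/\varphi$, and recovery evaluates $O(nL)$ correlations.

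## IV. LOWER BOUNDS AND EVALUATION

We prove Theorem 1(b) with two families of hard inputs, which share the following setup. Put

$$p=(1-4\epsilon)\varphi,\qquad \alpha=\frac{5\epsilon}{1-4\epsilon}\le9\epsilon.$$

Each family has a type space $\Omega=\Omega_0\cup\{*\}$ and a law $\mu$ that is constant on $\Omega_0$, with $\mu(*)\ge1/2$. It has a symmetric 0/1 matrix $A$ whose row at $*$ is zero, and a collection of sets $Q\subseteq\Omega_0$ with $\mu(Q)=p$ and $A=1$ on $Q\times Q$. We will check that, for independent $X,X'\sim\mu$,

$$\mathbb E[g(X)A(X,X')g(X')]\le(1-2\epsilon)\varphi\,\mathbb EV^2\tag{12}$$

whenever $g(X)=\mathbb E[V\mid X]$ and $\mathbb P(V\ne0)\le\varphi$.

Give the $n$ entries independent types. Let $P$ be the matrix induced by $A$, with its diagonal set to 1. In the *normal window* the types have law $\mu$. In the *anomalous window*, choose $Q$ uniformly and move mass $\alpha p$ from $*$ uniformly onto $Q$.

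In the anomalous window, $Q$ has mass $(1+\epsilon)\varphi$. By Chebyshev's inequality it receives at least $k$ entries with probability at least $0.99$, and then $\delta_k=\rho_k=1$.

For the normal window, apply Proposition 3 to the network $A$ with $(q,s)=(n,k)$. Let $\rho$ be the local principal score before the diagonal is changed. Its normalized eigenvector has $\mathbb EV^2=\varphi\rho^2$, so (8) and (12) give

$$\rho^3\le(1-2\epsilon)\rho^2+2Z,\qquad \mathbb EZ\le CL/\sqrt k.$$

By the assumed lower bound on $k$ and Markov's inequality, $\rho\le1-3\epsilon/2$ with probability at least $0.99$. Changing the diagonal adds at most $1/k\le\epsilon/2$.

Now let an algorithm inspect $m$ entries, and reveal their types to it. Given $Q$, the observed types are independent and identically distributed however the entries are chosen. Under $\mu$, the product of the one-entry likelihood ratios for $Q$ and $Q'$ has mean $1+\alpha^2\mu(Q\cap Q')+\alpha^2p^2/\mu(*)$. The chi-square divergence between the two laws of the observations therefore satisfies

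$$\chi^2\le\mathbb E_{Q,Q'}\exp\big(m\alpha^2(\mu(Q\cap Q')+2p^2)\big)-1,\tag{13}$$

where $Q,Q'$ are independent. A successful algorithm needs total variation distance above $0.3$, so $\chi^2$ must exceed an absolute constant. It remains to construct the families and bound (13).

### A. Correlation Matrices

Let $\Omega_0$ have $D=\lfloor1/(2p)\rfloor\ge1/(4p)$ types, each of mass $p$. Let $A$ be the identity on $\Omega_0$, and let the sets $Q$ be the singletons. The operator norm of $A$ on $L^2(\mu)$ is $p$, which gives (12).

Assign orthonormal centered vectors to the types in $\Omega_0$ and to the indices $1,\dots,n$. An entry uses the vector of its type, or the vector of its index if its type is $*$. Then $P$ is both the signed and the rectified correlation matrix, and a data vector reveals only its type.

If $m\alpha^2p\le\kappa L$ with $\kappa\le1$, then (13) gives

$$\chi^2\le e^{2\kappa Lp}\big(1+4p(e^{\kappa L}-1)\big)-1=O(\kappa).$$

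We used $Lp\le1$ and $p(e^{\kappa L}-1)\le\kappa pe^L\le e\kappa$. Taking $\kappa$ small shows that $m\ge cL/(\varphi\epsilon^2)$.

### B. Networks

Choose the integer $d$ with $1/4<p2^d\le1/2$. Then $d\ge1$ and $d\ge cL$. Let $\Omega_0=\mathbb F_2^d\times\mathbb F_2^d$, each type having mass $p2^{-d}$. Join $(a,b)$ to $(a',b')$ when $a\cdot b'+a'\cdot b=0$.

On $\Omega_0$, the matrix $A$ is the average of the all-ones matrix and the Hadamard matrix with entries $(-1)^{a\cdot b'+a'\cdot b}$. The latter has spectral norm $2^d$, hence operator norm $p$ on $L^2(\mu)$. The left side of (12) is therefore at most

$$\tfrac12(\mathbb E|V|)^2+\tfrac12p\,\mathbb EV^2\le\tfrac12(\varphi+p)\mathbb EV^2,$$

which proves (12).

For each symmetric $d\times d$ matrix $\Gamma$ over $\mathbb F_2$, let $Q_\Gamma=\{(a,\Gamma a):a\in\mathbb F_2^d\}$. This is a clique of mass $p$. Moreover $\mu(Q_\Gamma\cap Q_{\Gamma'})=p2^{-r}$, where $r$ is the rank of the uniformly random symmetric matrix $\Gamma-\Gamma'$.

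There are at most $4\cdot2^{t(d-t)}$ subspaces of dimension $t$. Each lies in the kernel with probability $2^{-td+t(t-1)/2}$. Thus

$$\mathbb P(d-r\ge t)\le4\cdot2^{-t(t+1)/2}.$$

For $t=d-r$ we have $d^22^{-r}\le(t+1)^2(r+1)^22^{-r}\le3(t+1)^2$. Also $2p^2\le p2^{-r}$. If $2m\alpha^2p\le\kappa d^2$, then (13) yields

$$\chi^2\le4\sum_{t\ge0}2^{-t(t+1)/2}\big(e^{3\kappa(t+1)^2}-1\big).$$

The right side does not depend on $d$, and tends to 0 as $\kappa\to0$ by dominated convergence. Hence $m\ge cL^2/(\varphi\epsilon^2)$. This completes the proof of Theorem 1. ∎

The second logarithm has a simple source. The correlation example offers about $e^L$ places to hide an anomaly set, while the network offers $e^{\Theta(L^2)}$.

### C. Quantitative Comparison

The least number of edges that must be added to a graph to create a $k$-clique is $k^2(1-\delta_k)/2$. Clique testing divides this number by $n^2$ to define the *distance*. Substituting $\epsilon=2\epsilon_0/\varphi^2$ in Theorem 1 gives the following.

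**Corollary 1.** *Clique Testing.* Let $\varphi\le1/4$, $\epsilon_0\le\varphi^2/20$ and $n\ge C\varphi^3L^2/\epsilon_0^2$. Distinguishing distance 0 from distance at least $\epsilon_0$ has vertex sample complexity

$$\Theta\!\left(\frac{\varphi^3\log^2(1/\varphi)}{\epsilon_0^2}\right).$$

Estimating the distance within $\epsilon_0$ has the same sample complexity. In particular, this many vertices suffice for tolerant testing between any two distances that differ by $\epsilon_0$.

*Table 1. Sample sizes, in units of $1/(\varphi\epsilon^2)$.*

| Task | Earlier upper bound | This paper |
|---|---|---|
| Graphs, $\delta_k=1$ versus $\delta_k\le1-\epsilon$ | $O(\log^3(1/(\varphi\epsilon)))$ [8] | $\Theta(L^2)$ |
| Networks, estimate $\delta_k$ | polynomial in $1/(\varphi\epsilon)$, for graphs [10] | $\Theta(L^2)$ |
| Signed correlations, estimate $\delta_k$ | none specific to this class known to us | $\Theta(L)$ |
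| Rectified correlations, estimate $\delta_k$ | none specific to this class known to us | $\Omega(L)$ and $O(L\log^2(eL))$ |

## V. CONCLUSION & FUTURE WORK

Principal score degeneration can be avoided without assuming strong anomalies or a random background. A uniform sample, scored locally, estimates the most correlated group even when that group is a vanishing fraction of the window. The sample size is optimal up to a constant factor for signed correlations and for networks, and networks are harder by exactly one factor of $L$.

Two questions remain. For rectified correlations, our bounds differ by the factor $\log^2(eL)$. Also, the alert algorithm is polynomial in $1/\varphi$ only at fixed accuracy, and we do not know the best possible exponent.
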